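# The deterministic iteration complexity of exchange methods with refined subproblems for smooth convex–concave semi-infinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-infinite program (SIP) has finitely many variables and infinitely many constraints. Exchange methods solve it through a sequence of simpler subproblems, and Gomoto, Yamashita, Okuno and Hayashi proposed to shorten this sequence by using gradients with respect to the index. We determine how short it can be for min–max SIPs with $p\ge2$ semi-infinite constraints. Each constraint is assumed to be convex in the variable, and concave with $L$-Lipschitz gradient in an index that ranges over a convex set of diameter $D$. In one iteration, a method examines each constraint separately, at one or polynomially many indices, and then performs an arbitrary computation. Put $\kappa=LD^2/\varepsilon$. When the dimensions are unrestricted, the worst-case number of iterations that the best deterministic method needs for accuracy $\varepsilon$ is
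$$\min\{p^{1/4}\kappa^{1/2},\ \kappa\},$$
up to a factor $\kappa^{o(1)}$. Thus the benefit of Nesterov acceleration decays with the fourth root of the number of constraints. For $p\ge\kappa^2$, the plain refined subproblem is optimal up to the same factor. The lower bound allows exact global searches over the index sets, and the algorithms use none.

## 1 Introduction

Semi-infinite programs arise whenever an inequality must hold for all values of a parameter, as in Chebyshev approximation and robust design [9]. Large models contain many such inequalities, each with its own parameter. We consider the convex SIP
$$\begin{aligned}\mathrm{CSIP}:\quad&\underset{x\in X,\ \xi\in\mathbb R}{\text{minimize}}\quad \xi\\&\text{subject to}\quad g_i(x,t)\le \xi\quad\forall t\in T_i\quad(i=1,\dots,p),\end{aligned}\tag{1.1}$$
where $X\subset\mathbb R^n$ and $T_i\subset\mathbb R^{m_i}$ are compact and convex. Its optimal value is
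$$v^*:=\min_{x\in X}v(x),\qquad v(x):=\max_i\max_{t\in T_i}g_i(x,t).$$
A general convex objective can be handled by bisection; see the end of Section 3.

An exchange method selects finitely many indices, solves a subproblem built from them, and then changes the indices. Gomoto, Yamashita, Okuno and Hayashi [8] replaced the usual constraint function $g_i(x,y)$ at a selected index $y$ by
$$\hat g_i(x,y):=\max_{t\in T_i}\Big\{g_i(x,y)+\nabla_tg_i(x,y)^\top(t-y)-\frac L2\|t-y\|^2\Big\}.\tag{1.2}$$
Their aim was to reduce the number of subproblems. They proved convergence for a strictly convex objective and observed a reduction numerically. This leaves the question of how large a reduction can be guaranteed, by (1.2) or by any other refinement.

We answer this question when $g_i(x,\cdot)$ is concave with $L$-Lipschitz gradient and $\operatorname{diam}T_i\le D$. Concavity is not assumed in [8], but it is a standard assumption in robust optimization. For $p\ge2$ and unrestricted dimensions, we show that the smallest worst-case error $v(\bar x)-v^*$ of a deterministic method with $K$ iterations is
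$$LD^2\,\frac{\min\{\sqrt p,\,K\}}{K^{2+o(1)}},\tag{1.3}$$
where $o(1)\to0$ as $K\to\infty$, uniformly in $p$. The upper bounds use one index per constraint in each iteration. The lower bound allows polynomially many indices, exact global searches, and subproblems of any form.

Several upper bounds are known for related methods. Mutapcic and Boyd [11] gave a bound for the cutting-set method that is exponential in $n$. Ben-Tal, Hazan, Koren and Mannor [3] obtained error $O(K^{-1/2})$ for concave Lipschitz constraints by online learning. Ho-Nguyen and Kılınç-Karzan [10] obtained $O(K^{-1})$ under strong convexity or smoothness assumptions; our Theorem 3.1 is a short argument of their lookahead type. Oustry and Cerulli [14] proved a global rate for strongly convex objectives, and Seidel and Küfer [16] proved a local quadratic rate under regularity conditions. For decomposable problems, Dong et al. [7] nearly determined the total number of oracle calls at high accuracy. Their bound depends on the dimensions and does not concern parallel rounds.

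There is a reason to expect the rate $K^{-2}$ for every $p$. For $p=1$, it follows by applying Nesterov's method for max-type functions [13, Section 2.3] to the dual problem, and the rate of that method does not depend on the number of functions in the maximum. The lower bound of order $K^{-1}$ for saddle problems [15] is no obstacle, since it counts products with a coupling matrix, which are free here. The usual chain constructions [1, 13, 18] give only $K^{-2}$. By (1.3), this expectation is false. To our knowledge, both the upper and the lower bound involving $\sqrt p$ are new.

Section 2 describes the model and some properties of the refined subproblem. Section 3 gives two algorithms, Section 4 proves the lower bound, and Section 5 lists the remaining questions.

## 2 Some properties of the refined subproblem

The following assumption is in force throughout. All norms are Euclidean.

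**Assumption A**

(i) *The sets $X$ and $T_i$ are nonempty, compact and convex, and $\operatorname{diam}T_i\le D$.*

(ii) *The functions $g_i$ and $\nabla_tg_i$ are continuous on $X\times T_i$, and $g_i(\cdot,t)$ is convex for each $t\in T_i$.*

(iii) *For each $x\in X$, the function $g_i(x,\cdot)$ is concave and $\nabla_tg_i(x,\cdot)$ is $L$-Lipschitz on $T_i$.*

A method is given $X$, the sets $T_i$, $L$ and $D$. It learns about $g_i$ through *probes* of two kinds.

- A *local probe* names an index $t\in T_i$ and receives the functions $g_i(\cdot,t)$ and $\nabla_tg_i(\cdot,t)$ on $X$.
- A *global probe* names a point $x\in X$. It receives the lexicographically smallest maximizer $t$ of $g_i(x,\cdot)$, together with the answer to the local probe at $t$.

In both cases we say that $t$ is probed. In one *iteration*, all constraints are probed in parallel. A probe of a constraint may depend on all earlier iterations, and on the earlier probes of that constraint in the current iteration. After $K$ iterations the method outputs a point $\bar x\in X$. Computation with the data received is not counted.

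The maximizer in (1.2) is $y^+:=P_{T_i}(y+\frac1L\nabla_tg_i(x,y))$, where $P_{T_i}$ is the projection onto $T_i$. The first inequality below is from [8].

**Proposition 2.1** *For $x\in X$ and $y,t\in T_i$, we have $\hat g_i(x,y)\le v(x)$ and*
$$g_i(x,t)\le\hat g_i(x,y)+\frac L2\big(\|t-y\|^2-\|t-y^+\|^2\big).$$

**Proof** By the Lipschitz condition, the function maximized in (1.2) is at most $g_i(x,t)$. This gives the first inequality. That function is $L$-strongly concave, so it is also at most $\hat g_i(x,y)-\frac L2\|t-y^+\|^2$. The second inequality follows because $g_i(x,\cdot)$ lies below its tangent plane at $y$. ∎

We next describe the dual side. For the rest of this section, and in Section 3.2, we translate and rescale so that $0\in T_i$ and $L=D=1$. Let
$$Z:=\Big\{z=(\lambda_i,\mu_i)_{i=1}^p\ \Big|\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \mu_i\in\lambda_iT_i\Big\}.$$
This set is compact and convex. We write $\mu_i=\lambda_it_i$ with $t_i\in T_i$, and call $t_1,\dots,t_p$ the indices of $z$. For $y\in\prod_iT_i$, define
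$$\begin{aligned}
\mathcal L_y(x,z)&:=\sum_i\big\{\lambda_ig_i(x,y_i)+\nabla_tg_i(x,y_i)^\top(\mu_i-\lambda_iy_i)\big\},\\
\Phi_y(z)&:=\min_{x\in X}\mathcal L_y(x,z),\qquad
\Phi(z):=\min_{x\in X}\sum_i\lambda_ig_i(x,t_i).
\end{aligned}$$
The function $\Phi_y$ is concave and continuous, and it is known after one local probe of each constraint. Assumption A(iii) and the definitions give
$$\Phi(z)\le\Phi_y(z)\le\Phi(z)+\frac12\sum_i\lambda_i\|t_i-y_i\|^2,\qquad \Phi^*:=\sup_Z\Phi\le v^*.\tag{2.1}$$
When the $g_i$ are affine in $x$, the dual of the refined subproblem $\min_x\max_i\hat g_i(x,y_i)$ is to maximize $\Phi_y(z)-\frac12\sum_i\lambda_i\|t_i-y_i\|^2$ over $Z$.

**Proposition 2.2** *Let $Y\subset\prod_iT_i$ be finite and nonempty, and let $U:=\min_{y\in Y}\Phi_y$. From the probes at $Y$, one can form a point $\bar x\in X$ with $v(\bar x)\le\max_ZU$.*

**Proof** The linear functions $\mathcal L_y(x,\cdot)$, with $y\in Y$ and $x\in X$, form a compact set. The minimax theorem, applied to its convex hull and $Z$, gives a finite convex combination such that
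$$\sum_l\pi_l\mathcal L_{y^l}(x^l,z)\le\max_ZU\qquad(z\in Z).$$
Put $\bar x:=\sum_l\pi_lx^l$, and take the point $z$ with $\lambda_i=1$ and $\mu_i=t$. By convexity in $x$ and concavity in $t$, the left-hand side is at least $g_i(\bar x,t)$. ∎

To accelerate, we must limit the relative changes of the multipliers $\lambda_i$. On $Z^+:=\{z\in Z\mid\lambda_i>0\text{ for all }i\}$, define the convex function $\omega$ and its Bregman distance $V$ by
$$\omega(z):=\sum_i\Big\{\frac{\|\mu_i\|^2}{2\lambda_i}+\lambda_i\ln\lambda_i-\frac1p\ln\lambda_i\Big\},\qquad V(z,c):=\omega(z)-\omega(c)-\nabla\omega(c)^\top(z-c).$$
We use the standard three-point inequality [6]. If $\varphi$ is concave on a convex set $C\subset Z^+$ and $z^+$ maximizes $\varphi-V(\cdot,c)$ over $C$, then
$$\varphi(z)-V(z,c)\le\varphi(z^+)-V(z^+,c)-V(z,z^+)\qquad(z\in C).\tag{2.2}$$

**Proposition 2.3** *Let $r:=1/(6p)$ and $c\in Z^+$. Suppose that $z,z',\tilde w,w$ lie in the convex set $\{u\in Z^+\mid V(u,c)\le r\}$, and that $w-\tilde w=\theta(z'-z)$. Let $y$ be the vector of indices of $\tilde w$. Then*
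$$\Phi_y(w)\le\Phi(w)+8\theta^2V(z',z).$$

**Proof** Let $\lambda^c$ be the multipliers of $c$. Because of the term $-\frac1p\ln\lambda_i$ in $\omega$, every point of the set satisfies $s-1-\ln s\le1/6$ for $s=\lambda_i/\lambda_i^c$. Hence $\lambda_i^c/2\le\lambda_i\le2\lambda_i^c$.

Write $z'-z=(\Delta\lambda_i,\Delta\mu_i)_i$, and put $S:=\sum_i\|\Delta\mu_i-\Delta\lambda_iy_i\|^2/\lambda_i^c$. At any point of the set, the second derivative of $\omega$ in the direction $z'-z$ is at least
$$\sum_i\frac{\|\Delta\mu_i-\Delta\lambda_it_i\|^2+(\Delta\lambda_i)^2}{\lambda_i}\ \ge\ \sum_i\frac{\|\Delta\mu_i-\Delta\lambda_iy_i\|^2}{2\lambda_i}\ \ge\ \frac S4,$$
where we used $\|t_i-y_i\|\le1$. Thus $V(z',z)\ge S/8$.

The coordinates of $w$ satisfy $\mu_i-\lambda_iy_i=\theta(\Delta\mu_i-\Delta\lambda_iy_i)$. Therefore (2.1) gives $\Phi_y(w)-\Phi(w)\le\theta^2S$. ∎

## 3 Algorithms

Both algorithms make one local probe of each constraint per iteration. All subproblems are assumed to be solved exactly. If the $g_i$ are affine in $x$, this requires only convex optimization.

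### 3.1 An algorithm for any number of constraints

The first algorithm keeps the subproblem and the projected gradient update of [8]. It omits the global search and averages the iterates.

**Algorithm 1**

**Step 0:** Choose $y_i^1\in T_i$ for each $i$. Set $k:=1$.

**Step 1:** Find a minimizer $x^k$ of $\max_i\hat g_i(x,y_i^k)$ over $X$, and let $\xi_k$ be the minimum value.

**Step 2:** Set $y_i^{k+1}:=P_{T_i}(y_i^k+\frac1L\nabla_tg_i(x^k,y_i^k))$ for each $i$. If $k<K$, increase $k$ by one and go to Step 1.

**Step 3:** Output $\bar x:=\frac1K\sum_kx^k$ and $\bar v:=\max_k\xi_k+LD^2/(2K)$.

**Theorem 3.1** *Under Assumption A, we have $v(\bar x)\le\bar v\le v^*+LD^2/(2K)$.*

**Proof** The first part of Proposition 2.1 gives $\xi_k\le v^*$. Summing its second part over $k$ gives $\sum_kg_i(x^k,t)\le\sum_k\xi_k+LD^2/2$ for all $i$ and $t\in T_i$. Divide by $K$ and use convexity in $x$. ∎

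### 3.2 An accelerated algorithm

The second algorithm takes about $\sqrt p\ln K$ proximal steps in $Z$. Each is confined to a Bregman ball on which Proposition 2.3 applies, and is computed by an accelerated inner loop. The inner loop is the standard scheme of [2, 13, 17]. The use of small balls as outer steps is in the spirit of [5], and the logarithmic term of $\omega$ comes from interior point methods.

For $K\ge3$, put
$$N:=\lceil25\sqrt p\,\ln K\rceil,\quad M:=\Big\lfloor\frac{K-1}N\Big\rfloor,\quad a_k:=\frac k{16},\quad A_k:=\frac{k(k+1)}{32},\quad\eta:=\frac{A_M}2,$$
and assume $K>N$. Note that $A_k=A_{k-1}+a_k$ and $8a_k^2\le A_k$.

**Algorithm 2**

**Step 0:** Probe at $y=0$. Let $Z_0:=\{z\in Z^+\mid\Phi_0(z)\ge\max_Z\Phi_0-1\}$. Let $c^0$ minimize $\omega$ over $Z_0$, and set $\bar w^0:=c^0$ and $j:=1$.

**Step 1:** Put $\mathcal B_j:=\{z\in Z_0\mid V(z,c^{j-1})\le r\}$, $\psi:=V(\cdot,c^{j-1})/\eta$ and $z_0:=w_0:=c^{j-1}$. For $k=1,\dots,M$, do the following.

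(a) Probe at the vector $y^k$ of indices of $(A_{k-1}w_{k-1}+a_kz_{k-1})/A_k$.

(b) Let $z_k$ maximize $\Psi_k:=\sum_{l\le k}a_l(\Phi_{y^l}-\psi)-V(\cdot,c^{j-1})$ over $\mathcal B_j$.

(c) Set $w_k:=(A_{k-1}w_{k-1}+a_kz_k)/A_k$.

**Step 2:** Put $\bar w^j:=w_M$ and $\bar\Phi_j:=A_M^{-1}\sum_ka_k\Phi_{y^k}$. Let $c^j$ maximize $\bar\Phi_j-\psi$ over $\mathcal B_j$. If $j<N$, increase $j$ by one and go to Step 1.

**Step 3:** Apply Proposition 2.2 to all probed vectors. Output $\bar x$ and $\bar v:=\max_ZU$.

The algorithm uses $1+NM\le K$ iterations. The set $Z_0$ is convex, and it is nonempty because $\Phi_0$ is continuous. The sublevel sets of $\omega$ in $Z_0$ and the sets $\mathcal B_j$ are compact, so all steps are well defined.

Put $\rho:=r/\eta$. The following proposition describes one outer step.

**Proposition 3.1** *For each $j=1,\dots,N$, there is an $\eta_j\in(0,\eta]$ such that*
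$$\eta_j\Big(\bar\Phi_j(z)-\Phi(\bar w^j)-\frac32\rho\Big)\le V(z,c^{j-1})-V(z,c^j)\qquad(z\in Z_0),\tag{3.1}$$
$$\Phi(\bar w^j)\ge\Phi(\bar w^{j-1})+\frac r{2\eta_j}-3\rho.\tag{3.2}$$

**Proof** We first show that $\Psi_k(z_k)\le A_k(\Phi-\psi)(w_k)$. This holds for $k=0$. For $k\ge1$, inequality (2.2), the induction hypothesis, $\Phi\le\Phi_{y^k}$ and concavity give
$$\begin{aligned}\Psi_k(z_k)&\le\Psi_{k-1}(z_{k-1})-V(z_k,z_{k-1})+a_k(\Phi_{y^k}-\psi)(z_k)\\&\le A_k(\Phi_{y^k}-\psi)(w_k)-V(z_k,z_{k-1}).\end{aligned}$$
Proposition 2.3 with $\theta=a_k/A_k$ completes the induction, since $8a_k^2\le A_k$. Taking $k=M$ and dividing by $A_M=2\eta$, we obtain
$$(\bar\Phi_j-\psi)(z)\le(\Phi-\psi)(\bar w^j)+\rho/2\qquad(z\in\mathcal B_j).\tag{3.3}$$

Since $0\le\psi\le\rho$ on $\mathcal B_j$, it follows that
$$\bar\Phi_j(c^j)\le\Phi(\bar w^j)+\tfrac32\rho.\tag{3.4}$$
Moreover, (2.2), (3.3) and $\bar\Phi_j\ge\Phi$ yield
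$$V(\bar w^j,c^j)\le\eta\big\{(\bar\Phi_j-\psi)(c^j)-(\bar\Phi_j-\psi)(\bar w^j)\big\}\le r/2.\tag{3.5}$$
The bound $V(\bar w^j,c^j)\le r/2$ also holds for $j=0$.

The constraint $V(z,c^{j-1})\le r$ is strictly satisfied at $c^{j-1}$, so it has a Lagrange multiplier in Step 2. Hence $c^j$ maximizes $\bar\Phi_j-V(\cdot,c^{j-1})/\eta_j$ over $Z_0$ for some $\eta_j\in(0,\eta]$, and either $\eta_j=\eta$ or $V(c^j,c^{j-1})=r$. By (2.2),
$$\eta_j\big(\bar\Phi_j(z)-\bar\Phi_j(c^j)\big)\le V(z,c^{j-1})-V(z,c^j)-V(c^j,c^{j-1})\qquad(z\in Z_0).$$
Together with (3.4), this proves (3.1). Taking $z=\bar w^{j-1}$ and using (3.5), we also get
$$\bar\Phi_j(c^j)\ge\Phi(\bar w^{j-1})+\frac{V(c^j,c^{j-1})-r/2}{\eta_j}.$$
In both cases, the last fraction is at least $r/(2\eta_j)-\rho$. Now (3.4) gives (3.2). ∎

By (3.1), a large $\eta_j$ reduces the distance to any point at which the models are high. By (3.2), a small $\eta_j$ raises the dual value. Combining the two effects gives the rate, which we state in the original units.

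**Theorem 3.2** *Suppose that Assumption A holds, $K\ge3$ and $K>N$. Then the output of Algorithm 2 satisfies*
$$v(\bar x)\le\bar v\le v^*+\frac{256N^3}{pK^2}LD^2=v^*+O\Big(\frac{\sqrt p\,\ln^3K}{K^2}\Big)LD^2.$$

**Proof** We work with $L=D=1$. Since $M\ge1$ and $(M+1)N\ge K$, we have
$$12N\rho=\frac{128N}{pM(M+1)}\le\frac{256N^3}{pK^2}.$$
By (2.1) and Proposition 2.2, it suffices to show that $\max_ZU<\Phi^*+12N\rho$. Suppose instead that $U(\bar z)\ge\Phi^*+12N\rho$ for some $\bar z\in Z$.

From $K>N$ we get $p\le K^2$, and hence $\rho\ge K^{-4}$. By (2.1), $\Phi\le\Phi_0\le\Phi+\frac12$. Thus $\Phi_0(\bar z)\ge\Phi^*\ge\max_Z\Phi_0-\frac12$, and $\Phi(c^0)\ge\Phi^*-\frac32$. The point
$$z:=(1-K^{-4})\bar z+K^{-4}c^0$$
therefore lies in $Z_0$. Since $U$ is concave and $U\ge\Phi$,
$$U(z)\ge\Phi^*+6N\rho-\tfrac32\rho.\tag{3.6}$$
Each multiplier of $z$ is at least $K^{-4}$ times that of $c^0$. By the optimality of $c^0$,
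$$V(z,c^0)\le\omega(z)-\omega(c^0)\le\tfrac12+\ln p+4\ln K\le7\ln K.$$

Define $\Gamma_j:=\Phi^*-\Phi(\bar w^j)+3(N+1-j)\rho>0$. For $j\ge1$, (3.6) and $\bar\Phi_j\ge U$ show that the left-hand side of (3.1) is at least $\eta_j\Gamma_j$. Summing over $j$ gives
$$\sum_{j=1}^N\eta_j\Gamma_j\le7\ln K.$$
On the other hand, (3.2) gives $\Gamma_{j-1}\ge\Gamma_j+r/(2\eta_j)$, and we have $\Gamma_0/\Gamma_N\le1/(2\rho)+N+1\le K^5$. The function $s\mapsto\ln(1+r/(2s))$ is convex and decreasing, so
$$5\ln K\ \ge\ \sum_{j=1}^N\ln\Big(1+\frac r{2\eta_j\Gamma_j}\Big)\ \ge\ N\ln\Big(1+\frac N{84p\ln K}\Big)\ \ge\ 25\sqrt p\,\ln K\cdot\ln\Big(1+\frac{25}{84\sqrt p}\Big).$$
Since $\ln(1+s)\ge0.8s$ for $0\le s\le0.4$, the last expression exceeds $5.9\ln K$. This is a contradiction. ∎

If $K\le N$, then $1/(2K)\le N/(2K^2)$, so Algorithm 1 already has error $O(\sqrt p\ln K/K^2)LD^2$. The two theorems therefore give the upper bound in (1.3).

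Now suppose that we wish to minimize a known continuous convex function $f$ on $X$ subject to $g_i(x,t)\le0$. Apply either algorithm, with accuracy $\varepsilon$, to a nonempty level set $X\cap\{f\le f_0\}$. If $\bar v>\varepsilon$, the level $f_0$ is infeasible. Otherwise $f(\bar x)\le f_0$, and $\bar x$ violates no constraint by more than $\varepsilon$. Bisection on $f_0$ thus costs one further logarithmic factor.

## 4 A lower bound for deterministic methods

**Theorem 4.1** *For each integer $\alpha\ge1$, there is a constant $C_\alpha$ with the following property. Let $K\ge3$ and $p\ge2$. Consider a deterministic method with $K$ iterations and at most $K^\alpha$ probes per constraint in each iteration. Then there is a problem satisfying Assumption A, with at most $p$ semi-infinite constraints, for which $v^*\le0$ and*
$$v(\bar x)\ \ge\ e^{-C_\alpha\sqrt{\ln K\,\ln\ln K}}\ \frac{\min\{\sqrt p,\,K\}}{K^2}\,LD^2.$$
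*In this problem, $X$ and all $T_i$ are polytopes and all $g_i$ are affine in $x$.*

By scaling, we take $L=2$ and $D=\sqrt2$. We may assume $p\le K^2$. We may also assume that $K$ is large in terms of $\alpha$: for bounded $K$, add idle iterations and enlarge $C_\alpha$.

The problem hides a word $\beta$, of which at most one letter is revealed per iteration. A good solution must identify the last letter. As in [1, 18], consecutive letters are linked by a chain whose even and odd links lie in different constraints. This alone gives the bound $K^{-2}$.

To gain the factor $\sqrt p$, we sort all words among many constraints. A word with a wrong last letter passes from a right letter to a wrong one somewhere, and we locate this place by repeated subdivision, as in refereed computation [4]. Short digits and code bits serve to separate the words that go wrong there from the other words. A word can spoil the separation by imitating the digits of $\beta$, so a second family of hidden terms charges it for doing so. Terms are switched off adaptively, in the manner of a resisting oracle [12].

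### 4.1 Construction of the problems

Put
$$J:=\big\lceil e^{\sqrt{\ln K\ln\ln K}}\big\rceil,\quad q:=JK^{\alpha+8},\quad s:=\lceil8\ln q\rceil,\quad B:=\lceil(\alpha+6)\ln K\rceil,\quad A:=B+3.$$
Let $h\ge0$ be the largest integer with $3(2sJ^2)^h\le p$, and let $h:=0$ if $p=2$. In this section, $M:=\lceil(K+1)/J^h\rceil$ and $H:=MJ^h$. Since $J^h\le K$, we have
$$K<H\le2K,\qquad h\le\sqrt{\ln K/\ln\ln K}.\tag{4.1}$$
Define further
$$\gamma:=\frac1{4BJ^2},\qquad\theta_h:=\frac{\gamma}{(4A)^hM\sqrt{M+1}},\qquad\tau:=\frac{M\theta_h^2}{4J^h},\qquad G:=\frac{\theta_h}{4^{h+1}J^h\sqrt{M+1}},$$
and $\theta_d:=2hJ^dA^{h-1-d}\tau/\gamma$ for $0\le d<h$. Substitution gives
$$\tau A^h=\gamma G\le G/4,\qquad(J+1)\theta_d\le4hJ^hG\le\gamma\quad(d<h).\tag{4.2}$$

**Words.** Let $\Sigma:=\{1,\dots,q\}$. Fix a digit map $\operatorname{dg}:\Sigma\to\{1,\dots,J\}$ whose fibers have equal size. Fix also a code $\chi:\Sigma\to\{0,1\}^s$ in which distinct letters differ in at least $s/4$ bits. It can be chosen greedily: by Hoeffding's inequality, a Hamming ball of radius $s/4$ has at most $2^se^{-s/8}\le2^s/q$ points.

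A *word* is a sequence $b=(b_0,\dots,b_H)\in\Sigma^{H+1}$ with $b_0=1$. The hidden word is denoted by $\beta$.

**Labels.** The interval $[0,H]$ has depth $0$. Each interval of depth $d<h$ is divided into $J$ equal intervals of depth $d+1$. The intervals of depth $h$ have length $M$.

A *label* of depth $d\le h$ is a sequence $(I_l,\sigma_l,r_l,e_l)_{l=1}^d$, where $I_1\supset\dots\supset I_d$ have depths $1,\dots,d$, and
$$\sigma_l\in\{1,\dots,s\},\qquad r_l\in\{1,\dots,J\},\qquad e_l\in\{0,1\}.$$
Its interval is $I_d$. The empty label has depth $0$ and interval $[0,H]$. A word $b$ *visits* a label if, for every $l$ and with $I_l=[k',k'']$,
$$r_l=\operatorname{dg}(b_{k'}),\qquad e_l=\chi_{\sigma_l}(b_{k''}).$$
There are $(2sJ^2)^d$ labels of depth $d$, and each word visits $(Js)^d$ of them.

A label of depth $h$ carries two constraints, called even and odd, each of weight $w_i:=\frac14(Js)^{-h}$. A label of depth $d<h$ carries one constraint, of weight $w_i:=\frac1{2h}(Js)^{-d}$. By the choice of $h$, there are at most $p$ constraints. The constraints visited by any one word have total weight at most $1$.

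**Index sets and tests.** For each constraint $i$, we define a map $u_i$ from words to nonnegative unit vectors, and let $T_i$ be the convex hull of its image. Thus $\operatorname{diam}T_i\le\sqrt2$. We also define linear functions on $T_i$, called *tests*. Each test has a *date* $k$ and depends on $\beta$ only through $\beta_0,\dots,\beta_k$.

*(a) Depth $h$, with interval $[k',k'']$.* Let $u_i(b)$ concatenate the coordinate vectors in $\mathbb R^q$ of the letters $b_{k'},\dots,b_{k''}$, divided by $\sqrt{M+1}$. For each $k$ with $k'<k\le k''$ that has the parity of the constraint, there is a test of date $k$:
$$\ell_k(t):=t_{k-1,\beta_{k-1}}-t_{k,\beta_k}.$$
Within one constraint, the gradients of these tests are orthogonal and have norm $\sqrt2$.

*(b) Depth $d<h$, with division points $k_0<\dots<k_J$.* For $0\le j\le J+1$ and $0\le l\le J$, form the coordinate vector that records the tuple
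$$(b_{k_0},\dots,b_{k_{j-1}},\operatorname{dg}(b_{k_l})).$$
Let $u_i(b)$ concatenate these vectors, divided by $\sqrt{(J+1)(J+2)}$.

Let $E_j$ be the set of words whose first disagreement with $\beta$ among the positions $k_0,\dots,k_J$ is at $k_j$. For each $j\in\{0,\dots,J\}$ and $\delta\in\{1,\dots,J\}^J$, there is a test of date $k_j$ such that
$$\ell_{j,\delta}(u_i(b))=\gamma\,\mathbf 1[b\in E_j]\,\Big(\#\{l>j\mid\operatorname{dg}(b_{k_l})=\delta_l\}-B\Big).\tag{4.3}$$
To realize (4.3) as a linear function, write $\mathbf 1[b\in E_j]$ as the difference of two indicators of agreement on a prefix, and write $B=B\sum_{r'=1}^J\mathbf 1[\operatorname{dg}(b_{k_0})=r']$. The expansion involves at most $4J$ unscaled coordinates, with coefficients of modulus at most $\gamma B$. Hence
$$\|\nabla\ell_{j,\delta}\|\le2J\cdot\gamma B\sqrt{4J}=J^{-1/2}.$$

We call a test *principal* if it is of type (a), or if it is of type (b) with $\delta_l=\operatorname{dg}(\beta_{k_l})$ for all $l$. Among the tests of one constraint with one date, exactly one is principal.

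**Variables and constraints.** The variable $x$ has three parts:

- for each constraint $i$, an affine function $f_i(t)$ with all coefficients in $[-1,1]$;
- for each constraint $i$ and each of its tests $\ell$, a number $x_{i\ell}\ge0$, where the numbers of one constraint and one date sum to $1$;
- a probability vector $\pi$ on $\Sigma$.

Let $X$ consist of all such points that satisfy
$$S_b(x):=\sum_{i\text{ visited by }b}w_if_i(u_i(b))\ \ge\ G\Big(\frac34-\pi_{b_H}\Big)\qquad\text{for every word }b.\tag{4.4}$$
The variables $x_{i\ell}$ are indexed by the names $k$ or $(j,\delta)$ of the tests. Hence neither $X$ nor any $T_i$ depends on $\beta$.

Each test of each constraint is either *on* or *off*. For a constraint $i$ of depth $d$, define
$$g_i(x,t):=f_i(t)-\frac12\sum_{\ell\text{ on}}x_{i\ell}\Big(\ell(t)-\frac{\theta_d}2\Big)_+^2,\tag{4.5}$$
where $a_+:=\max\{a,0\}$. This function is affine in $x$ and concave in $t$. The gradient bounds above show that $\nabla_tg_i(x,\cdot)$ is $2$-Lipschitz.

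### 4.2 Feasibility

**Proposition 4.1** *The set $X$ is nonempty. If all principal tests are on, then $v^*\le0$.*

**Proof** Call a label *marked* if, for every $l$ and with $I_l=[k',k'']$,
$$r_l=\operatorname{dg}(\beta_{k'}),\qquad e_l\ne\chi_{\sigma_l}(\beta_{k''}).$$
In particular, the empty label is marked.

Define $x$ as follows. Put $\pi_{\beta_H}:=1$, and put $x_{i\ell}:=1$ exactly for the principal tests. If constraint $i$ belongs to a marked label of depth $d$, put
$$f_i(t):=\sum_{\ell\text{ principal}}\big(\theta_d\ell(t)-\theta_d^2\big).$$
Otherwise put $f_i:=0$. The coefficients lie in $[-1,1]$, by (4.2) and the definition of $\theta_h$. Since
$$\tfrac12(a-\theta/2)_+^2\ge\theta a-\theta^2\qquad(a\in\mathbb R,\ \theta\ge0),$$
we have $g_i(x,t)\le0$ for all $i$ and $t$ when the principal tests are on. It remains to verify (4.4), which does not involve the switches.

Fix a word $b$. Let $\mathcal M_d$ be the set of marked labels of depth $d$ that $b$ visits. Say that an interval $[k',k'']$ *fails* if $b_{k'}=\beta_{k'}$ and $b_{k''}\ne\beta_{k''}$. Put
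$$N_d:=s^{-d}|\mathcal M_d|,\qquad F_d:=s^{-d}\,\#\{\text{labels in }\mathcal M_d\text{ whose interval fails}\}.$$
Then $N_0=1$ and $F_0=\mathbf 1[b_H\ne\beta_H]$.

Consider a label in $\mathcal M_d$ with $d<h$. Its extensions in $\mathcal M_{d+1}$ correspond to the pairs $(l,\sigma)$ with $0\le l<J$ and
$$\operatorname{dg}(b_{k_l})=\operatorname{dg}(\beta_{k_l}),\qquad\chi_\sigma(b_{k_{l+1}})\ne\chi_\sigma(\beta_{k_{l+1}}).\tag{4.6}$$
A failing interval has a failing subinterval, and this subinterval satisfies (4.6) for at least $s/4$ values of $\sigma$. Therefore
$$F_h\ge4^{-h}\,\mathbf 1[b_H\ne\beta_H].\tag{4.7}$$

Next we bound the number of extensions from above. If $b\in E_j$, then (4.6) forces either $l\in\{j-1,j\}$, or $l>j$ with matching digits. By (4.3), the number of extensions is at most
$$s\Big(B+2+\gamma^{-1}\sum_{\ell\text{ principal}}\ell(u_i(b))\Big),$$
where $i$ is the constraint of the label. This also holds if $b$ lies in no $E_j$, since then there is no extension and the sum vanishes.

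Summing over $\mathcal M_d$ and using (4.2), we see that the constraints of depth $d$ contribute to $S_b(x)$ at least
$$\frac{\theta_d\gamma\big(N_{d+1}-(B+2)N_d\big)-(J+1)\theta_d^2N_d}{2hJ^d}\ \ge\ \tau A^{h-1-d}(N_{d+1}-AN_d).$$
These bounds telescope. The depths $d<h$ together contribute at least $\tau(N_h-A^h)$.

Finally, consider a label in $\mathcal M_h$ with interval $[k',k'']$. The tests of its two constraints, evaluated at $u_i(b)$, add up to
$$\frac{\mathbf 1[b_{k'}=\beta_{k'}]-\mathbf 1[b_{k''}=\beta_{k''}]}{\sqrt{M+1}}.$$
The numerator is the indicator that the interval fails. Indeed, $b_{k''}\ne\beta_{k''}$ by (4.6) if $h\ge1$, and $b_{k'}=\beta_{k'}$ if $h=0$. Hence depth $h$ contributes
$$\frac1{4J^h}\Big(\frac{\theta_hF_h}{\sqrt{M+1}}-M\theta_h^2N_h\Big)=4^hGF_h-\tau N_h.$$
Adding the contributions and using (4.2) and (4.7), we obtain
$$S_b(x)\ge G\,\mathbf 1[b_H\ne\beta_H]-G/4.$$
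This is (4.4). ∎

### 4.3 The resisting oracle

Fix a method as in Theorem 4.1. For each word $\beta$, we set the switches while running the method:

- A test of date $k$, in a constraint of depth $d$, is on if and only if $\ell(t)<\theta_d/2$ for every index $t$ probed in that constraint during iterations numbered less than $k$.
- In iteration $k$, the probes are answered with the function $g_i^{(k)}$ obtained from (4.5) by keeping only the tests of date at most $k$.

The first rule also sets the switches of dates greater than $K$.

**Proposition 4.2** *For every $\beta$, this is the run of the method on the resulting problem (4.5). For some $\beta$, all principal tests are on and the $\pi$-component of the output satisfies $\bar\pi_{\beta_H}\le1/2$.*

**Proof** Let $t$ be probed in constraint $i$ during iteration $k$. The terms of (4.5) with date greater than $k$ vanish near $t$. Thus $g_i$ and $g_i^{(k)}$ agree near $t$ for all $x$, and the local answers are correct.

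We also have $g_i\le g_i^{(k)}$ on $X\times T_i$. So if $t$ was returned by a global probe at $x$, the maximizers of $g_i(x,\cdot)$ include $t$ and are all maximizers of $g_i^{(k)}(x,\cdot)$. Hence $t$ is still the lexicographically smallest maximizer. This proves the first assertion.

Now choose $\beta_1,\dots,\beta_H$ independently and uniformly from $\Sigma$. By induction, the first $k$ iterations and the functions $g_i^{(k)}$ depend only on $\beta_0,\dots,\beta_k$. We bound the probability that a given earlier probe $t$ switches off a given principal test.

*Type (a), date $k\ge2$.* The constraint has no test of date $k-1$, by parity. Its probes in iterations up to $k-1$ therefore depend only on $\beta_0,\dots,\beta_{k-2}$. The coordinates in block $k-1$ of $t$ are nonnegative and sum to at most $1$. Hence
$$\Pr[\ell_k(t)\ge\theta_h/2]\le\Pr[t_{k-1,\beta_{k-1}}\ge\theta_h/2]\le\frac2{q\theta_h}\le K^{-\alpha-6}.$$
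Here we used $\theta_h\ge K^{-2}$, which holds for large $K$ by (4.1). A test of date $1$ has no earlier probe.

*Type (b), date $k_j$.* Condition on $\beta_0,\dots,\beta_{k_j}$. This fixes $t$ and $E_j$. Write $t$ as the mean of $u_i(b)$ under a probability distribution $\nu$ on words. If $\nu(E_j)=0$, the test vanishes at $t$. Otherwise its value is
$$\gamma\,\nu(E_j)\Big(\sum_{l>j}Y_l-B\Big),\qquad Y_l:=\nu\big(\operatorname{dg}(b_{k_l})=\operatorname{dg}(\beta_{k_l})\ \big|\ E_j\big).$$
There are at most $J$ variables $Y_l$. They are independent, lie in $[0,1]$ and have mean $1/J$. Therefore
$$\Pr\Big[\sum_{l>j}Y_l>B\Big]\le e^{-B}\Big(1+\frac{e-1}J\Big)^J\le e^2K^{-\alpha-6}.$$

There are at most $p(H+1)K^{\alpha+1}\le K^{\alpha+5}$ pairs of a principal test and a probe of the same constraint. So some principal test is off with probability at most $e^2/K$.

Since $H>K$, the output is independent of $\beta_H$. At most one coordinate of $\bar\pi$ exceeds $1/2$, so $\Pr[\bar\pi_{\beta_H}>1/2]\le1/q$. For large $K$ we have $e^2/K+1/q<1$, and the required $\beta$ exists. ∎

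**Proof of Theorem 4.1** Take $\beta$ from Proposition 4.2. Then $v^*\le0$ by Proposition 4.1.

Every test vanishes at $u_i(\beta)$, so $g_i(x,u_i(\beta))=f_i(u_i(\beta))$ for all $x\in X$. Applying (4.4) to the output $\bar x$ with $b=\beta$, we get
$$\sum_{i\text{ visited by }\beta}w_i\,g_i(\bar x,u_i(\beta))\ge G/4.$$
The weights sum to at most $1$. Hence
$$v(\bar x)\ \ge\ \frac G4\ =\ \frac{\gamma}{16(16A)^hJ^hM(M+1)}\ \ge\ \frac{\gamma J^h}{128(16A)^hK^2},$$
where we used $M+1\le2M$ and $MJ^h\le2K$.

The definition of $h$ gives $3(2sJ^2)^{h+1}>p$, that is,
$$J^h>\frac{\sqrt{p/3}}{J(2s)^{(h+1)/2}}.$$
Both $A$ and $s$ are $O(\ln K)$. By (4.1), each of $J$, $1/\gamma$, $(16A)^h$ and $(2s)^{h+1}$ is $\exp(O(\sqrt{\ln K\ln\ln K}))$, with constants depending only on $\alpha$. Since $LD^2=4$, the theorem follows. ∎

The proof shows that $g_i$ and $g_i^{(k)}$ agree on a neighborhood of each index probed in iteration $k$. The theorem therefore remains true if a probe returns the whole germ of $g_i$ in the index. In particular, local models of higher order do not change the exponents in (1.3) on this class of problems.

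## 5 Conclusion

For min–max SIPs with $p\ge2$ constraints that are smooth and concave in the index, we determined the dimension-free iteration complexity of deterministic methods up to a subpolynomial factor. The optimal error after $K$ iterations grows like $\sqrt p/K^2$ until $p$ reaches $K^2$. From there on, the refined subproblem of [8], used with one moving index per constraint, is optimal up to that factor.

Several questions remain. The hard problems have dimensions that grow with $K$, and their switches depend on the method. The lower bound therefore covers neither fixed index dimension nor randomized methods. The upper and lower bounds still differ by a factor $\exp(O(\sqrt{\ln K\ln\ln K}))$. Finally, we counted iterations and not arithmetic work, and Algorithm 2 has not been tested numerically.
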